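# Universality and Complexity of Strongly Monotone Affine Stochastic Mixed Vector Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what the almost sure solution set of a stochastic mixed vector variational inequality problem can look like, and how hard it is to decide whether this set is nonempty. The operators are affine and strongly monotone, the mixed terms are convex quadratic, the feasible set is a polyhedron, and the noise is additive. Firstly, every compact semialgebraic set, padded with zero coordinates, is the solution set of an unconstrained problem with two scenarios and sufficiently many criteria. Secondly, when the number of criteria is part of the input, solvability is $\exists\mathbb R$-complete for finitely many scenarios and $\exists\forall\mathbb R$-complete for uniform or Gaussian noise. Thirdly, for any fixed number $m\ge2$ of criteria, it is NP-complete for finitely many scenarios and $\Sigma_2^p$-complete for uniform noise, and both cases are polynomial without constraints. Finally, we deduce that the usual reformulation with a deterministic weight is not equivalent to the problem. Unless $\exists\forall\mathbb R=\exists\mathbb R$, no polynomial system computable in polynomial time can take its place.

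**Keywords:** stochastic mixed vector variational inequality; deterministic model; universality; existential theory of the reals; polynomial hierarchy

**MSC:** 90C33; 90C15; 90C29; 68Q17

## 1. Introduction

Let $D\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\xi$ be a random vector with support $\Xi\subseteq\mathbb R^b$. Consider $m$ criteria, each consisting of an operator $F_j(\cdot,\xi)$ and a differentiable convex function $g_j(\cdot,\xi)$. A point $x\in D$ solves the scenario $\xi$ if

$$\max_{1\le j\le m}\big\{(y-x)^TF_j(x,\xi)+g_j(y,\xi)-g_j(x,\xi)\big\}\ge0\qquad\forall y\in D.\tag{1}$$

The stochastic mixed vector variational inequality problem (SMVVIP) of Luo, Du and Zhang [1] asks for one point that satisfies (1) almost surely. When the $F_j$ are gradients of convex functions, this is a decision that remains weakly efficient for a multiobjective program however the uncertainty is resolved.

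The approach of [1] is to look for $x\in D$ and a deterministic weight $\lambda$ in the unit simplex such that, almost surely,

$$\sum_j\lambda_j\big\{(y-x)^TF_j(x,\xi)+g_j(y,\xi)-g_j(x,\xi)\big\}\ge0\qquad\forall y\in D.\tag{2}$$

Violations of (2) are measured by the regularized gap function

$$h(x,\lambda,\xi)=\max_{y\in D}\Big\{\sum_j\lambda_j\big[(x-y)^TF_j(x,\xi)+g_j(x,\xi)-g_j(y,\xi)\big]-\frac\alpha2\|x-y\|^2\Big\}.$$

For $\alpha>0$, $r\in[0,1]$ and $\beta\in(0,1)$, the mean and the conditional value at risk of $h$ give the bi-criteria model

$$\min_{x,\lambda}\ (1-r)\,\mathbb E[h(x,\lambda,\xi)]+r\,\mathrm{CVaR}_\beta[h(x,\lambda,\xi)].\tag{3}$$

Related expected residual models were studied by Zhao et al. [2] and Dong et al. [3].

In [1], (2) is stated to be equivalent to the SMVVIP. It is only sufficient. For example, take $D=\mathbb R$, $g_j=0$, $F_1=x-\xi$ and $F_2=x-\xi+1$, with $\xi$ uniform on $[0,1]$. The scenario $\xi$ has solution set $[\xi-1,\xi]$, so $0$ solves the SMVVIP. However, (2) requires $x=\xi-\lambda_2$ almost surely, which is impossible. We ask how much is lost by fixing the weight, and whether some other deterministic reformulation can be exact.

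A single scenario is well understood. For instance, Lee et al. [4] proved that its solution set is compact and path-connected for strongly monotone Lipschitz operators. Moreover, Hamada and Ichiki [5] showed that the Pareto set of a strongly convex $C^1$ problem is homeomorphic to a simplex under a rank condition. Points that are efficient in every scenario were studied by Bitran [6] for interval linear programs and are called highly robust by Ide and Schöbel [7]. The closest complexity result known to us is due to Hladík [8]: testing a *given* point of an interval linear program is coNP-complete, even with one objective. Universality theorems go back to Mnëv [9], and Datta [10] proved one for Nash equilibria.

We assume that $D$ is a polyhedron, each $F_j$ is affine and strongly monotone, and each $g_j$ is convex quadratic. The noise enters $F_j+\nabla g_j$ through an additive linear term. Under these assumptions we obtain the following results.

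- Every compact semialgebraic set, padded with zero coordinates, is exactly the solution set of an unconstrained SMVVIP with two scenarios. The criteria, whose number depends on the set, can be quadratics with Hessians arbitrarily close to the identity (Theorem 1).
- Solvability has the complexity shown in Table 1 (Theorems 2–4). The $\Sigma_2^p$-hardness needs only two criteria, identity Hessians and one uniform random variable. The last column holds already for $D=\mathbb R^n$, and its lower entry also holds for Gaussian noise.
- For $D=\mathbb R^n$, solvability of (2) is a linear programming problem, whereas the SMVVIP is $\exists\forall\mathbb R$-complete. No exact polynomial-time reformulation as a polynomial system exists unless $\exists\forall\mathbb R=\exists\mathbb R$ (Corollary 1). To detect unsolvability, sampling and truncation can require doubly exponential sample sizes and radii (Theorem 6).

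**Table 1.** Complexity of deciding solvability for rational data.

| Noise | Fixed $m$, $D=\mathbb R^n$ | $m=1$ | Fixed $m\ge2$ | $m$ in the input |
|---|---|---|---|---|
| Finite list of scenarios | P | P | NP-complete | $\exists\mathbb R$-complete |
| Uniform on $[0,1]^b$ | P | coNP-complete | $\Sigma_2^p$-complete | $\exists\forall\mathbb R$-complete |

The two entries for $m=1$ are essentially known [8,11] and are included for comparison.

Throughout, $\Lambda_m$ is the unit simplex of $\mathbb R^m$, $e_i$ is a coordinate vector, and $\mathbf 1$ is a vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\mathrm{Sol}(\xi)$ for the solution set of (1) and $\mathcal S$ for that of the SMVVIP.

## 2. Preliminaries

Condition (1) is unchanged when $(F_j,g_j)$ is replaced by $(F_j+\nabla g_j,0)$. One implication follows from the gradient inequality, and the other by moving $y$ towards $x$. We may therefore take $g_j=0$ and

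$$F_j(x,\xi)=A_jx+B_j\xi+c_j,\qquad A_j+A_j^T\succ0,\qquad D=\{x: Ex\le e\}\neq\emptyset.\tag{4}$$

Let $F(x,\xi)$ be the matrix with columns $F_j(x,\xi)$. In complexity statements, all data are rational and written in binary. We fix a rational $\delta\in(0,1)$.

**Definition 1.** *An instance of (4) is $\delta$-round if $D=\mathbb R^n$ and every $A_j$ is symmetric with $\|A_j-I\|\le\delta$.*

For such an instance, $\mathrm{Sol}(\xi)$ is the Pareto set of $m$ strictly convex quadratics.

**Lemma 1** (cf. [1,4])**.** *A point $x\in D$ belongs to $\mathrm{Sol}(\xi)$ if and only if some $\lambda\in\Lambda_m$ satisfies*

$$(y-x)^TF(x,\xi)\lambda\ge0\qquad\forall y\in D.\tag{5}$$

*Moreover, $\mathcal S=\bigcap_{\xi\in\Xi}\mathrm{Sol}(\xi)$, and this set is compact.*

**Proof.** Condition (1) says that the convex set $F(x,\xi)^T(D-x)$ misses the open negative orthant. By separation, this is equivalent to (5). Strong monotonicity gives (5) a unique solution, which is continuous in $(\lambda,\xi)$. Thus $\mathrm{Sol}(\xi)$ is compact and $\{\xi:x\in\mathrm{Sol}(\xi)\}$ is closed. A closed set has probability one exactly when it contains $\Xi$. $\square$

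**Definition 2** ([12])**.** *A problem belongs to $\exists\mathbb R$, respectively $\exists\forall\mathbb R$, if it reduces in polynomial time to deciding sentences $\exists u\,\varphi(u)$, respectively $\exists u\,\forall\zeta\,\varphi(u,\zeta)$. Here $u,\zeta$ are real vectors and $\varphi$ is a Boolean combination of integer polynomial inequalities.*

We use the following published facts.

- **(F1)** [13] It is $\exists\mathbb R$-complete to decide whether equations of the forms $u_i=1$, $u_i+u_j=u_k$ and $u_iu_j=1$ have a common solution in $[1/2,2]^p$.
- **(F2)** [12,14] For integer polynomials $f$ of a suitable fixed degree, deciding $\exists u\in[0,1]^p\ \forall\zeta\in[0,1]^q: f(u,\zeta)>0$ is $\exists\forall\mathbb R$-complete.
- **(F3)** [15] (Chapters 11, 13, 14) Consider a formula in $k$ variables, and let $L\ge2$ bound the number, degrees and coefficient lengths of its polynomials. For fixed $k$, its quantifiers can be eliminated in time polynomial in $L$. An existential sentence can be decided in time $L^{O(k)}$. For a fixed number of quantifier blocks, elimination produces coefficients of length $L^{k^{O(1)}}$.
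- **(F4)** [15] (Chapter 13) Fix $k$. Suppose that a nonempty subset of $\mathbb R^k$ is a Boolean combination of sign conditions on $N$ integer polynomials, with degrees and coefficient lengths at most $L$. Then it contains an algebraic point whose description has length polynomial in $L$ and $\log N$.

## 3. Solution Sets of SMVVIP

The main step is to show that additive noise can impose side equations on the weights. The following device does this.

**Definition 3.** *A switch is a matrix $R(t)$ with $l$ columns, affine in a parameter $t\in T$, such that:*

- **(S1)** *$\ker R(t)$ meets $\Lambda_l$ for every $t\in T$;*
- **(S2)** *$\bigcap_{t\in T}R(t)\mathbb R^l_+=\{0\}$;*
- **(S3)** *for some $t',t''\in T$, the kernels of $R(t')$ and $R(t'')$ are distinct lines.*

For $T=\{0,1\}$ or $T=[0,1]$, the row $R(t)=(t,\ t-1)$ is a switch. Its kernel contains $(1-t,t)$, and (S2) and (S3) follow from $t=0,1$. For $T=\mathbb R^2$, we use

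$$R(t)=\begin{pmatrix}t_1+2t_2&t_1&-t_1\\ t_2&2t_1+t_2&-t_2\end{pmatrix}.$$

It annihilates $(t_1^2,t_2^2,(t_1+t_2)^2)$ and vanishes at $t=0$, which gives (S1) and (S2). Its kernels at $e_1$ and $e_2$ are spanned by $(1,0,1)$ and $(0,1,1)$.

Now let $G(u)$ be a matrix with $M$ columns $G_j(u)=C_ju-a_j$, where $C_j$ is symmetric and $\|C_j-I\|\le\delta/2$. Let $P(u,\zeta)$ be any matrix with $M$ columns that is affine in $(u,\zeta)\in\mathbb R^p\times\mathbb R^q$. Put

$$\Phi=\{(u,\zeta):\ G(u)\mu=0\text{ and }P(u,\zeta)\mu=0\text{ for some }\mu\in\Lambda_M\}.\tag{6}$$

**Lemma 2.** *For each switch there is a $\delta$-round instance with $lM$ criteria and noise $\xi=(t,\zeta)$ such that*

$$\bigcap_{t\in T}\mathrm{Sol}(t,\zeta)=\{(u,0):(u,\zeta)\in\Phi\}\qquad\text{for every }\zeta.\tag{7}$$

*No pair $(x,\lambda)$ satisfies (5) for a fixed $\zeta$ and all $t\in T$. For rational data, the instance is computable in polynomial time.*

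**Proof.** Let $Q_j$ be the Jacobian of the column $P_j$ with respect to $u$. Choose $\kappa>0$ with $\kappa\|Q_j\|\le\delta/2$ for all $j$. The decision is $x=(u,W,V)$, where $W$ has columns $w_1,\dots,w_l$ and $V$ has columns $v_1,\dots,v_M$. For $j\le M$ and $i\le l$, let $F_{ji}$ be the gradient of

$$\tfrac12u^TC_ju-a_j^Tu+\tfrac12\|W\|_F^2+\tfrac12\|V\|_F^2+\kappa\,w_i^TP_j(u,\zeta)+v_j^TR(t)e_i .$$

The noise appears only in terms that are linear in $x$, and the Hessian is within $\delta$ of the identity.

Write the weight as an $M\times l$ matrix $\lambda\ge0$ whose entries sum to one. Condition (5) becomes

$$G(u)\lambda\mathbf 1+\kappa\sum_{j,i}\lambda_{ji}Q_j^Tw_i=0,\qquad W+\kappa P(u,\zeta)\lambda=0,\qquad V+R(t)\lambda^T=0.\tag{8}$$

(i) Suppose that $(u,\zeta)\in\Phi$, with $\mu$ as in (6). Given $t$, take $y\in\Lambda_l\cap\ker R(t)$. Then $x=(u,0,0)$ and $\lambda=\mu y^T$ satisfy (8).

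(ii) Suppose that $x$ solves every scenario $(t,\zeta)$ with $t\in T$. The last equation of (8) puts $-v_j$ in $R(t)\mathbb R_+^l$ for every $t$. Hence $V=0$ by (S2).

Let $y',y''\in\Lambda_l$ span the kernels in (S3). Since $V=0$, the weights at $t'$ and $t''$ have the forms $\mu'y'^T$ and $\mu''y''^T$ with $\mu',\mu''\in\Lambda_M$. In particular, these weights differ. The second equation gives

$$-W/\kappa=(P\mu')y'^T=(P\mu'')y''^T .$$

As $y'$ and $y''$ are linearly independent, $P\mu'=0$ and $W=0$. The first equation now gives $G(u)\mu'=0$, so $(u,\zeta)\in\Phi$. $\square$

The next lemma adapts the classical idea of evaluating polynomials through linear systems with affine entries [16]. The additional requirement here is that the unknowns form a probability vector.

**Lemma 3.** *Every closed semialgebraic set $\Phi\subseteq[-1,1]^p\times\mathbb R^q$ has the form (6) with all $C_j=I$. If $\Phi$ is given as a union of sets defined by non-strict rational polynomial inequalities of fixed degree, then $G$ and $P$ are computable in polynomial time.*

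**Proof.** (i) Suppose first that $\Phi$ is cut out of $[-1,1]^p\times\mathbb R^q$ by finitely many inequalities $f\ge0$ of degree at most $d$, where $d\ge1$. Let $\mathcal P$ be spanned by the monomials of degree at most $d$ in $u$ and at most $2d$ in $\zeta$. Put

$$\omega(\zeta)=\sum_{|\gamma|\le d}\zeta^{2\gamma}\ge1.$$

On $[-1,1]^p\times\mathbb R^q$, every monomial of $\mathcal P$ has absolute value at most $\omega$. After positive scaling, the same holds for each $f$.

List the following polynomials:

- $\omega\pm\pi$, for each monomial $\pi$ of $\mathcal P$;
- $(1\pm u_i)\omega$, for each $i\le p$;
- $f$ and $\omega-f$, for each defining inequality.

Divide them by a common positive constant so that their sum is $\omega$, and call the results $\pi_1,\dots,\pi_M$. They span $\mathcal P$, and they are simultaneously nonnegative exactly on $\Phi$.

We impose two groups of equations on $\mu\in\mathbb R^M$. The first says that the $\mu_j$ satisfy a basis of the linear relations among the $\pi_j$. Then $\mu_j=\ell(\pi_j)$ for a unique linear functional $\ell$ on $\mathcal P$, and each value $\ell(\pi)$ is a fixed linear form in $\mu$.

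The second group says that $\ell(z\pi)=z\,\ell(\pi)$ whenever $z$ is a variable and $\pi,z\pi$ are monomials of $\mathcal P$. On the right, $z$ stands for its numerical value at $(u,\zeta)$.

Together these equations have the form $P(u,\zeta)\mu=0$ with $P$ affine. They hold exactly when $\ell$ is a multiple of evaluation at $(u,\zeta)$, that is, when $\mu_j=\ell(1)\pi_j(u,\zeta)$ for all $j$. Since $\sum_j\mu_j=\ell(1)\omega(\zeta)$, a nonzero solution $\mu\ge0$ exists if and only if $(u,\zeta)\in\Phi$.

Choose vectors $a_j$ that satisfy the polynomial identity $\omega u=\sum_j\pi_ja_j$, and put $G_j(u)=u-a_j$. Every solution of $P\mu=0$ then satisfies $G\mu=0$. This proves (6).

(ii) By the finiteness theorem [17] (Theorem 2.7.2), a closed semialgebraic set is a finite union of sets of the kind treated in (i). Take $P$ block diagonal and concatenate the matrices $G$. A nonnegative kernel vector is nonzero exactly when one of its blocks is nonzero, so (6) describes the union. For fixed $d$, the dimension of $\mathcal P$ is polynomial in $p+q$, which gives the time bound. $\square$

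**Theorem 1.** *(i) Let the noise be supported on $\{0,1\}$, uniform on $[0,1]$, or standard Gaussian on $\mathbb R^2$. A set $S\subseteq\mathbb R^p$ is compact and semialgebraic if and only if $S\times\{0\}$, with a suitable number of zero coordinates, is the solution set of a $\delta$-round instance.*

*(ii) For each $p$ there is one $\delta$-round family of operators with the following property. For every nonempty compact $S\subseteq[-1,1]^p$, some compactly supported law of the noise gives $\mathcal S=S\times\{0\}$.*

**Proof.** (i) Solution sets are compact by Lemma 1 and semialgebraic by quantifier elimination. For the converse, multiplying all $B_j$ and $c_j$ by a positive constant dilates $\mathcal S$, so we may assume $S\subseteq[-1,1]^p$. Apply Lemmas 3 and 2 with $\Phi=S$, $q=0$ and $T=\Xi$.

(ii) Apply the two lemmas with $T=\{0,1\}$ to

$$\Phi=\{(u,\zeta',\zeta_0):u\in[-1,1]^p,\ \|u-\zeta'\|^2\ge\zeta_0\}.$$

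Take a law with support $T\times\{(\zeta',\operatorname{dist}(\zeta',S)^2):\zeta'\in[-1,1]^p\}$. Every $u\in S$ satisfies all the resulting inequalities. Any other point of the cube violates the one with $\zeta'=u$. $\square$

## 4. Complexity Analysis

We first let the number of criteria grow, then keep it fixed, and finally return to deterministic models.

### 4.1. Complexity for an Unrestricted Number of Criteria

**Theorem 2.** *Solvability of the SMVVIP (4) is $\exists\mathbb R$-complete for a finite list of scenarios. It is $\exists\forall\mathbb R$-complete for uniform noise on $[0,1]^b$, and also for standard Gaussian noise. Hardness holds for $\delta$-round instances, with two scenarios in the finite case.*

**Proof.** For a finite list, (5) is equivalent to its KKT system. We can therefore quantify existentially over $x$ and over a weight and a multiplier vector for each scenario. Hardness follows from (F1), after halving the variables, by Lemmas 2 and 3 with $T=\{0,1\}$.

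For the other two laws, Lemma 1 expresses solvability by a sentence of the form $\exists x\,\forall(\xi,y)$. To prove hardness, take $f$ as in (F2) and put

$$v=\max_{u\in[0,1]^p}\ \min_{\zeta\in[0,1]^q}f(u,\zeta).$$

The half-line $(-\infty,v]$ is defined with two quantifier blocks. By (F3), $v$ is a root of a nonzero integer polynomial whose coefficient lengths are at most exponential in a polynomial of the input length. Cauchy's root bound then gives an integer $k$, polynomial in the input length, such that $v>0$ if and only if $v\ge2^{-2^k}$.

Let $\Phi$ consist of the points $(u,z,\zeta)$ that satisfy

$$u\in[0,1]^p,\qquad z_0=\tfrac12,\qquad z_{i+1}=z_i^2\quad(0\le i<k),$$

together with at least one of the inequalities $f(u,\zeta)\ge z_k$, $\zeta_i\le0$, $\zeta_i\ge1$ $(i\le q)$. This set meets the requirements of Lemma 3, with $(u,z)$ as the decision.

Let $Z$ be $[0,1]^q$ or $\mathbb R^q$. By continuity of $f$, some $(u,z)$ satisfies $(u,z,\zeta)\in\Phi$ for all $\zeta\in Z$ exactly when $v\ge2^{-2^k}$. Lemma 2, with $T=[0,1]$ or $T=\mathbb R^2$ respectively, completes the reduction. $\square$

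### 4.2. Complexity for a Fixed Number of Criteria

With two criteria, a single scalar weight has to encode a whole truth assignment. We use a version of the polyhedron of Pardalos and Vavasis [18], whose Boolean points project onto a parabola.

Let $\mathcal K_k$ be the cone of points $y=(\tau,z,z')$ satisfying

$$0\le z_i\le\tau\quad(i\le k),\qquad z'_{ij}\ge\max\{0,\ z_i+z_j-\tau\}\quad(i<j\le k).$$

Define the linear forms

$$\psi(y)=\sum_i8^{-i}z_i,\qquad \chi(y)=\sum_i8^{-2i}z_i+2\sum_{i<j}8^{-i-j}z'_{ij}.$$

Let $Y_k$ be the slice $\tau=1$, with coordinates $v=(z,z')$. An assignment $s\in\{0,1\}^k$ gives the point $\hat s=(s,(s_is_j)_{i<j})\in Y_k$. It satisfies $\chi(\hat s)=\psi(\hat s)^2$ and $0\le\psi(\hat s)<1$. Put

$$\sigma_k=\frac{64^{-k}}5,\qquad H_\theta(v)=\tfrac12\|v\|^2+\frac{2k}{\sigma_k}\big(\chi(v)-2\theta\psi(v)\big).$$

**Lemma 4.** *For $v=(z,z')\in Y_k$, let $d_i=\min\{z_i,1-z_i\}$ and $d_{ij}=z'_{ij}-\max\{0,z_i+z_j-1\}$. Then*

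$$\chi(v)-\psi(v)^2\ge\sigma_k\Big(\sum_id_i+\sum_{i<j}d_{ij}\Big).\tag{9}$$

*Moreover, if $s\in\{0,1\}^k$ and $\theta=\psi(\hat s)$, then*

$$H_\theta(v)-H_\theta(\hat s)\ge\|v-\hat s\|_1\qquad\forall v\in Y_k.\tag{10}$$

**Proof.** We have

$$\chi-\psi^2=\sum_i8^{-2i}z_i(1-z_i)+2\sum_{i<j}8^{-i-j}(z'_{ij}-z_iz_j).$$

Here $z_i(1-z_i)\ge d_i/2$, and

$$z'_{ij}-z_iz_j=d_{ij}-\min\{z_iz_j,(1-z_i)(1-z_j)\}\ge d_{ij}-d_i.$$

Since $\sum_{j>i}8^{-j}\le8^{-i}/7$ and $\frac12-\frac27>\frac15$, inequality (9) follows.

For $v$ near $\hat s$ we have $d_i=|z_i-s_i|$ and $|z'_{ij}-s_is_j|\le d_{ij}+d_i+d_j$. The right side of (9) is then at least $\sigma_k\|v-\hat s\|_1/k$. From $\hat s$ to $v$, the function $\chi-2\theta\psi$ increases by $\chi(v)-\psi(v)^2+(\psi(v)-\theta)^2$, while $\frac12\|\cdot\|^2$ decreases by at most $\|v-\hat s\|_1$. This proves (10) near $\hat s$, and convexity extends it to $Y_k$. $\square$

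**Theorem 3.** *Let all $A_j=I$. For $m=2$, solvability is (i) NP-hard with two scenarios and (ii) $\Sigma_2^p$-hard with $\xi$ uniform on $[0,1]$. (iii) For $m=1$, it is coNP-hard with $\xi$ uniform on $[0,1]^b$.*

Repeating a criterion extends (i) and (ii) to every fixed $m\ge2$.

**Proof.** In (i) and (ii) we specify a function $\Psi_{\lambda,\xi}(x)$, equal to $\frac12\|x\|^2$ plus a linear form, whose coefficients are affine in each of the scalars $\lambda$ and $\xi$ separately. We take $F_1=\nabla\Psi_{1,\xi}$ and $F_2=\nabla\Psi_{0,\xi}$. By Lemma 1, $x\in\mathrm{Sol}(\xi)$ exactly when $x$ minimizes $\Psi_{\lambda,\xi}$ on $D$ for some $\lambda\in[0,1]$.

A literal $\ell$ is identified with the form $z_i$ or $\tau-z_i$, according to its sign. All clauses have at most three literals.

(i) Take a formula with $p$ variables and $N$ clauses. Let $D$ consist of the points $(v,y)\in Y_p\times\mathbb R_+^N$ with $y_c\le1-\ell(v)$ for every clause $c$ and every literal $\ell$ of $c$. For $\xi\in\{0,1\}$, put

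$$\Psi_{\lambda,\xi}(v,y)=H_\lambda(v)+\tfrac12\|y\|^2-\frac\xi N\sum_cy_c .$$

If $s$ satisfies the formula, then $y_c\le\|v-\hat s\|_1$ throughout $D$. By (10), $(\hat s,0)$ solves both scenarios with the same weight $\lambda=\psi(\hat s)$.

Conversely, let $(v,y)$ solve both scenarios. The scenario $\xi=0$ forces $y=0$. If all literals of a clause $c$ had $\ell(v)<1$, a small increase of $y_c$ would lower $\Psi_{\lambda,1}$. Hence each clause has a literal with $\ell(v)=1$, and rounding gives a satisfying assignment.

(ii) Let $\varphi$ be a formula in conjunctive normal form with $k\ge p$ variables. Call $s\in\{0,1\}^p$ *blocking* if no satisfying assignment of $\varphi$ begins with $s$. Deciding whether a blocking $s$ exists is $\Sigma_2^p$-complete [19]. By adding a last variable and a unit clause, we may assume that every satisfying assignment is nonzero.

Let $D$ consist of the points $x=(x_0,v,y)$ with $x_0\in\mathbb R$, $v\in Y_p$ and $y=(\tau,z,z')\in\mathcal K_k$ that satisfy

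$$\sum_{\ell\in c}\ell(y)\ge\tau\quad\text{for each clause }c,\qquad z_i\le v_i,\quad\tau-z_i\le1-v_i\quad(i\le p).\tag{11}$$

Here $v_1,\dots,v_p$ are the first coordinates of $v$. Put $\eta=\sigma_k/9$ and $\theta=(\lambda-(1-\eta)\xi)/\eta$, and define

$$\Psi_{\lambda,\xi}(x)=\tfrac12x_0^2-\theta x_0+H_\theta(v)+\tfrac12\|y\|^2+J(y),$$

$$J(y)=\chi(y)-2\xi\psi(y)+\xi(\lambda-2\eta)\tau .$$

If $\tau=0$, then $J(y)=\chi(y)\ge0$. If $\tau>0$ and $\bar y=y/\tau$, then

$$J(y)/\tau=\big[\chi(\bar y)-\psi(\bar y)^2\big]+(\psi(\bar y)-\xi)^2+\xi(\lambda-\xi-2\eta).\tag{12}$$

Whenever $\theta\in[0,1]$, we have $|\lambda-\xi|=\eta|\theta-\xi|\le\eta$. The last term of (12) then lies in $[-3\eta,-\eta\xi]$.

*Suppose that $s$ is blocking.* For $\xi\in[0,1]$, choose $\lambda=(1-\eta)\xi+\eta\psi(\hat s)\in[0,1]$, so that $\theta=\psi(\hat s)$. We claim that

$$J(y)\ge-\|v-\hat s\|_1\qquad\text{on }D.\tag{13}$$

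We may assume $\tau>0$. If some $z_i/\tau$ lies in $[1/3,2/3]$, then (9) bounds the bracket in (12) below by $3\eta$, so $J(y)\ge0$.

Otherwise, round $z/\tau$. By (11), every clause has a literal of value at least $1/3$ at $\bar y$, and this value must exceed $2/3$. The rounded assignment therefore satisfies $\varphi$, so it differs from $s$ at some $i\le p$. The last inequalities of (11) give $|v_i-s_i|\ge2\tau/3\ge3\eta\tau\ge-J(y)$. This proves (13).

By (10) and (13), the point $(\psi(\hat s),\hat s,0)$ minimizes $\Psi_{\lambda,\xi}$. It does not depend on $\xi$, so it belongs to $\mathcal S$.

*Suppose conversely that $(x_0,v,y)\in\mathcal S$.* Since $x_0$ is unconstrained, the weight in every scenario must give $\theta=x_0$. The scenarios $\xi=0$ and $\xi=1$ then yield $0\le x_0\le1$. At $\xi=0$ we have $J=\chi\ge0$, and $(x_0,v,0)\in D$. Hence $y=0$.

Let $s_i=1$ if $v_i\ge1/2$, and $s_i=0$ otherwise. Suppose that a satisfying assignment $s^*$ begins with $s$. Then $y_\tau=\tau(1,\hat s^*)$ satisfies (11) for $0<\tau\le1/2$. In the scenario $\xi=\psi(\hat s^*)>0$, formula (12) gives $J(y_\tau)\le-\eta\xi\tau$. For small $\tau$, replacing $y=0$ by $y_\tau$ lowers $\Psi_{\lambda,\xi}$, a contradiction. Thus $s$ is blocking.

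(iii) For a formula with $k$ variables, let $D$ consist of the points $x=(\tau,z)$ with $0\le z_i\le\tau$ that satisfy the clause inequalities in (11). Let $F_1$ be the gradient of

$$\tfrac12\|x\|^2+(k-\tfrac12)\tau+\sum_i(2\xi_i-1)(2z_i-\tau).$$

At the center of the cube, the only solution is $0$. It solves all scenarios exactly when $\sum_i|2z_i-\tau|\le(k-\frac12)\tau$ on $D$. A satisfying assignment violates this inequality. If there is none, the rounding argument in (ii) puts some $z_i$ in $[\tau/3,2\tau/3]$, and the sum is at most $(k-\frac23)\tau$. $\square$

We next prove the matching upper bounds.

**Theorem 4.** *Fix $m$. Solvability of the SMVVIP (4) belongs to NP for a finite list of scenarios and to $\Sigma_2^p$ for uniform noise on $[0,1]^b$. If $D=\mathbb R^n$, both problems belong to P. If $m=1$, they belong to P and coNP, respectively.*

**Proof.** For a scenario $\xi$ and a set $I$ of linearly independent rows of $E$, consider

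$$F(x,\xi)\lambda+E_I^T\nu=0,\qquad E_Ix=e_I.$$

By strong monotonicity, this linear system in $(x,\nu)$ is nonsingular for every $\lambda\in\Lambda_m$. Its solution $(x_{I,\xi}(\lambda),\nu_{I,\xi}(\lambda))$ is a rational function of degree $O(n)$ in $m$ variables, computable in polynomial time. Let $\Lambda_{I,\xi}$ be the set of weights for which $x_{I,\xi}(\lambda)\in D$ and $\nu_{I,\xi}(\lambda)\ge0$. The KKT conditions and Carathéodory's theorem give

$$\mathrm{Sol}(\xi)=\bigcup_Ix_{I,\xi}(\Lambda_{I,\xi}).\tag{14}$$

(i) For scenarios $\xi^1,\dots,\xi^N$, guess sets $I_1,\dots,I_N$ and test the sentence

$$\exists\lambda\in\Lambda_{I_1,\xi^1}\ \bigwedge_{i=2}^N\Big[\exists\lambda'\in\Lambda_{I_i,\xi^i}:\ x_{I_i,\xi^i}(\lambda')=x_{I_1,\xi^1}(\lambda)\Big].\tag{15}$$

After denominators are cleared, each bracket is a formula in $2m$ variables. By (F3), we can eliminate its quantifier and then decide (15) in polynomial time. If $D=\mathbb R^n$, there is nothing to guess.

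(ii) Let the noise be uniform and $D=\mathbb R^n$. The system $F(x,\xi)\lambda'=0$ has a solution in $\Lambda_m$ if and only if every subsystem of at most $m$ rows has one, because some such subsystem spans the row space.

There are polynomially many such row sets $K$. For each of them, the corresponding rows of the matrix $(B_1\xi,\dots,B_m\xi)$ range over a zonotope $Z_K$ in dimension at most $m^2$. Its inequality description is computable in polynomial time [20]. Solvability is expressed by

$$\exists\lambda\in\Lambda_m\ \bigwedge_K\Big[\forall W\in Z_K\ \exists\lambda'\in\Lambda_m:\ \big(F^K(x_{\emptyset,0}(\lambda),0)+W\big)\lambda'=0\Big],$$

where $F^K$ is the submatrix with rows in $K$. Each bracket has a bounded number of variables, so (F3) applies again.

(iii) Let the noise be uniform and $D$ arbitrary. Take $y^0\in D$ of polynomial length, and let $\gamma$ be the least eigenvalue of the symmetric parts of the $A_j$. By (5),

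$$\|x-y^0\|\le\max_j\|F_j(y^0,0)\|/\gamma\qquad\text{for }x\in\mathrm{Sol}(0).$$

We can thus compute an integer $\rho$ of polynomial length with $\mathrm{Sol}(0)\subset(-\rho,\rho)^n$. Put $D'=D\cap[-\rho,\rho]^n$. A point $x\in\mathrm{Sol}(0)$ lies outside $\mathcal S$ exactly when

$$(y-x)^TF_j(x,\xi)<0\quad(j\le m)\qquad\text{for some }y\in D',\ \xi\in[0,1]^b.\tag{16}$$

With $\xi$ fixed, replace $y$ by a vertex of the part of $D'$ on which these $m$ products keep their values. Then $y$ lies in a face of $D'$ of dimension at most $m$, so it is a convex combination of $m+1$ vertices of $D'$. With this $y$ fixed, the same argument applies to $\xi$.

Let $\Gamma$ range over the lists of $m+1$ vertices of $D'$ and $m+1$ vertices of the cube. Each list has polynomial length. Let $U_{I,\Gamma}$ be the set of $\lambda\in\Lambda_{I,0}$ for which $x_{I,0}(\lambda)$ satisfies (16) with convex combinations of the listed vertices. By (F3), a quantifier-free description of $U_{I,\Gamma}$ is computable in polynomial time.

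By (14), $\mathcal S\ne\emptyset$ if and only if $\Lambda_{I,0}\setminus\bigcup_\Gamma U_{I,\Gamma}$ is nonempty for some $I$. There are at most exponentially many lists, so by (F4) such a set contains an algebraic point of polynomial length. We guess $I$ and this point, and verify for all $\Gamma$ that the point lies in $\Lambda_{I,0}\setminus U_{I,\Gamma}$. This is a $\Sigma_2^p$ procedure.

(iv) Let $m=1$ and fix one scenario, with operator $Ax+c$. Its unique solution is obtained by minimizing the convex quadratic $x^T(Ax+c)+e^T\nu$ subject to $Ax+c+E^T\nu=0$, $Ex\le e$ and $\nu\ge0$. This takes polynomial time [11]. Linear programming tests the resulting point in any other scenario. The scenarios that it solves form a convex set, so failure on a cube is certified by a vertex. $\square$

The exponent of the polynomial algorithm has to grow with $m$.

**Theorem 5.** *Solvability of $\delta$-round instances with two scenarios and input length $L$ can be decided in time $L^{O(m)}$. Under the exponential time hypothesis, it cannot be decided in time $f(m)L^{o(m)}$ for any computable $f$.*

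**Proof.** For two scenarios, (15) is an existential sentence in $2m$ variables. It can be built by interpolation and decided by (F3) in time $L^{O(m)}$.

For the lower bound, consider a form $\ell(\mu)=\sum_j\ell_j\mu_j$ with $\ell_j\in[0,1]$ and a finite set $X\subset\mathbb Q$. We first express the condition $\ell(\mu)\in X$ in the form (6). Choose distinct rationals $\gamma_0,\dots,\gamma_{|X|}\in(0,\delta/2]$. Introduce coordinates $u_i$ with $(G_j(u))_i=(1+\gamma_i\ell_j)u_i-1$. Then $G\mu=0$ means $u_i=1/(1+\gamma_i\ell(\mu))$. Partial fractions give rationals $\rho_i$ with

$$\frac{\prod_{a\in X}(t-a)}{\prod_i(1+\gamma_it)}=\sum_i\frac{\rho_i}{1+\gamma_it}.$$

A row of $P$ whose entries all equal $\sum_i\rho_iu_i$ therefore imposes $\ell(\mu)\in X$. Further conditions of this kind need new coordinates, but no new weights.

Given a graph on $\{1,\dots,K\}$, use weights $\mu_0,\dots,\mu_k$. Require $kK\mu_i\in\{1,\dots,K\}$ for $1\le i\le k$, and

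$$kK\Big(\mu_i+\frac{\mu_j}{K+1}\Big)\in\Big\{a+\frac{a'}{K+1}:\ aa'\text{ is an edge}\Big\}\qquad(1\le i<j\le k).$$

These conditions are consistent exactly when the graph has a $k$-clique. Lemma 2 gives an instance with $m=2k+2$ and length polynomial in $K$ and $k$. Under the exponential time hypothesis, $k$-clique has no $f(k)K^{o(k)}$ algorithm [21]. $\square$

**Remark 1.** The bounds of Theorem 4 for finite lists remain valid, with the same proof, when the matrices $A_j$ depend on the scenario. In that setting, strong monotonicity is essential. The criteria

$$2(u_i-\tfrac12)^2+(u_j-2)^2,\qquad (u_i-2)^2+2(u_j-\tfrac12)^2$$

have weighted minimizers $u_i=(2-\lambda)/(1+\lambda)=1/u_j$. They therefore express $u_iu_j=1$ on $[1/2,2]^2$. The pair $(u_i-\frac12)^2$, $(u_i-2)^2$ expresses the range of $u_i$, and two copies of a squared residual express a linear equation. By (F1), solvability with scenario-dependent semidefinite Hessians is $\exists\mathbb R$-complete already for $m=2$ and $D=\mathbb R^n$.

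### 4.3. Consequences for Deterministic Models

The function $h$ is nonnegative, and CVaR is at least the mean. Hence the objective of (3) vanishes exactly at the solutions of (2).

**Corollary 1.** *Consider the class (4).*

*(i) If $D=\mathbb R^n$ and the noise is finite, uniform or Gaussian, solvability of (2) is a linear programming problem. For the instances constructed in Theorem 1, (2) has no solution, whatever the set $S$.*

*(ii) For fixed $m\ge2$ and $\xi$ uniform on $[0,1]$, deciding whether (3) attains the value zero is NP-complete. Solvability of the SMVVIP is $\Sigma_2^p$-complete on the same class.*

*(iii) Suppose that a polynomial-time algorithm turns every $\delta$-round instance with uniform noise into a Boolean combination of polynomial inequalities that is feasible exactly when the instance is solvable. Then $\exists\forall\mathbb R=\exists\mathbb R$. The same holds for Gaussian noise.*

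**Proof.** (i) The matrix $\sum_j\lambda_jA_j$ is invertible. Thus (2) is solvable exactly when some $\lambda\in\Lambda_m$ makes $\sum_j\lambda_jB_j$ vanish on the span of $\Xi-\Xi$. The second assertion follows from Lemma 2.

(ii) For a fixed pair $(x,\lambda)$, condition (5) holds on $[0,1]$ if and only if it holds at both endpoints. Membership in NP follows from (15) with $\lambda'=\lambda$. Hardness follows from the proof of Theorem 3(i), where a satisfying assignment gives a common weight. The last assertion combines Theorems 3 and 4.

(iii) Such an algorithm places the $\exists\forall\mathbb R$-complete problem of Theorem 2 in $\exists\mathbb R$. $\square$

Part (iii) allows auxiliary variables, binary variables and complementarity constraints in the reformulation.

Model (3) can be made exact by choosing the weight after the scenario is known. Put $h^*(x,\xi)=\min_{\lambda\in\Lambda_m}h(x,\lambda,\xi)$ and

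$$\Theta^*(x)=(1-r)\,\mathbb E[h^*(x,\xi)]+r\,\mathrm{CVaR}_\beta[h^*(x,\xi)].$$

By Lemma 1, the zero set of $\Theta^*$ in $D$ is $\mathcal S$. The last theorem shows the cost of this exactness.

**Theorem 6.** *Fix $\alpha$, $r$ and $\beta$. The following statements hold for $\delta$-round instances.*

*(i) For some constant $C$, it is NP-hard to distinguish $\min\Theta^*=0$ from $\inf\Theta^*\ge L^{-C}$, where $L$ is the input length. This holds with two equally likely scenarios and data of polynomial magnitude.*

*(ii) For every $k\ge1$ there is an unsolvable instance of length polynomial in $k$, with noise uniform on $[0,1]^2$, in which any collection of fewer than $2^{2^k-1}$ scenarios has a common solution.*

*(iii) For every $k\ge1$ there is an unsolvable instance of length polynomial in $k$, with Gaussian noise, in which one point solves all scenarios with $\|\xi\|\le2^{2^k}$.*

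**Proof.** (i) It is NP-hard to decide whether a system of equations $u_i+u_j+u_k=1$ has a solution in $\{0,1\}^p$ [22]. Use $2p$ weights $\mu_i^\pm$, with columns $G_i^+=u-pe_i$ and $G_i^-=u$. Let the entries of $P(u)\mu$ be

$$p(\mu_i^++\mu_i^-)-\mathbf 1^T\mu,\qquad u_i\mu_i^-,\qquad (u_i+u_j+u_k-1)\mathbf 1^T\mu,$$

for all $i$ and all given equations. Apply Lemma 2 with $T=\{0,1\}$ and with $\kappa$ and $1/\kappa$ polynomially bounded. A Boolean solution $u$, with $\mu^+=u/p$ and $\mu^-=(\mathbf 1-u)/p$, gives a zero of $\Theta^*$.

Conversely, suppose that $\Theta^*(x)\le\varepsilon^2/(4\alpha)$ with $\varepsilon\le1$. Since $h=\|F\lambda\|^2/(2\alpha)$, there are weights $\lambda'$ at $t=0$ and $\lambda''$ at $t=1$ for which (8) holds with error at most $\varepsilon$. In particular, $\|x\|$ is polynomially bounded. Below, $O(\cdot)$ hides factors polynomial in $L$.

Subtracting the last equations of (8) for the two scenarios gives $\lambda'_{j2}+\lambda''_{j1}\le2\varepsilon$ for all $j$. The second equation then gives $w_1=O(\varepsilon)$ at $t=1$ and $w_2=O(\varepsilon)$ at $t=0$. For $\mu=\lambda'\mathbf 1$, it follows that $P\mu=O(\varepsilon)$ and $G\mu=O(\varepsilon)$.

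Hence $p\mu_i^-=1-u_i+O(\varepsilon)$ and $u_i(1-u_i)=O(\varepsilon)$, and each given equation holds up to $O(\varepsilon)$. If $\varepsilon$ is a sufficiently small inverse polynomial, rounding $u$ yields a Boolean solution.

(ii) Apply Lemmas 2 and 3, with $T=[0,1]$, to the set of $(u,z,\zeta)$ satisfying

$$0\le u\le1,\qquad z_0=\tfrac12,\qquad z_{i+1}=z_i^2\quad(0\le i<k),\qquad(u-\zeta)^2\ge z_k^2.$$

Each $u$ fails at $\zeta=u$, so $\mathcal S=\emptyset$. By (7), one scenario excludes at most an interval of values of $u$ of length $2^{1-2^k}$. Fewer than $2^{2^k-1}$ such intervals cannot cover $[0,1]$.

(iii) Take $T=\mathbb R^2$ and $\Phi=[-1,1]\times(\mathbb R^{k+1}\setminus U)$, where

$$U=\{\zeta:\ \zeta_0>2,\ \zeta_{i+1}>\zeta_i^2\ (0\le i<k)\}.$$

Since $U\neq\emptyset$, we have $\mathcal S=\emptyset$. Every $\zeta\in U$ has $\zeta_k>2^{2^k}$, so by (7) the point $0$ solves all scenarios in the stated ball. $\square$

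**Remark 2.** In (ii) and (iii), the sample average and truncated versions of $\Theta^*$ attain zero at the stated sizes, although the SMVVIP has no solution. This does not conflict with asymptotic convergence statements of the kind given in [1]. Apart from Theorem 6(i), our lower bounds concern exact solvability, and the violations involved may be very small or very unlikely. The reductions in Theorem 3(i) and (ii) use numbers of polynomial length but exponential magnitude.

## 5. Conclusions

For strongly monotone affine operators with additive noise, two scenarios of an SMVVIP already produce every compact semialgebraic set as a solution set, up to padding with zeros. We classified solvability over polyhedra for finite and uniform noise. With uniform noise, it is complete for the second level of the polynomial hierarchy when $m\ge2$ is fixed, and for the second level of the real hierarchy when $m$ is unrestricted. A deterministic weight therefore changes the problem, and no polynomial-time reformulation as a polynomial system is exact unless $\exists\forall\mathbb R=\exists\mathbb R$. Unconstrained problems with a fixed number of criteria can nevertheless be decided in polynomial time for finite or uniform noise. We have not classified constrained problems with Gaussian noise and a fixed number of criteria.
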